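# Identifying Linear Interactions Without Knowing Who Observes Whom

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who interact on a network usually see the characteristics of only some of the others, and data rarely record which ones. This paper studies the Bayesian Nash equilibrium of the linear-in-means game with common coefficients when the information graph is random, unobserved by the econometrician, correlated with payoff unobservables, and the subject of arbitrary common-prior beliefs. Each covariate is seen exactly or not at all. The covariates are independent of the graphs and unobservables, have linear conditional expectations (as independent or Gaussian covariates do), and have a support with nonempty interior. We show that the identified set for the strategic parameter is either a single point or the whole interval $(-1,1)$. For all but countably many values of that parameter, and for every positive value when the covariates are mutually independent, the payoff parameters are point identified exactly when they would be if all information sets were known. The criterion is a rank condition on higher-order expectations, and it can hold in complete groups of equal size. For independent covariates with known distributions, bounded payoff degrees and locally generated signals, we give four instruments for use in one partially sampled network. Under regularity conditions they yield valid confidence sets, and a root-$n$ estimator of the strategic parameter when identification is strong.

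**Key words.** Strategic Interactions; Information Sharing; Games on Networks; Reflection Problem; Random Coefficients

**JEL Classification:** C12, C21, C31, C57

## 1. Introduction

An agent can respond to a neighbor's circumstances only if she knows about them. A weak response in the data may therefore reflect weak strategic motives or poor information. The distinction matters for policy, because publicizing an intervention changes information and leaves payoffs unchanged.

Canen, Schwartz and Song (2020), henceforth CSS, formalized the issue by separating the *payoff graph*, which says who affects whom, from the *information graph*, which says who observes whom. They pointed out that the second graph is rarely observed and that equilibrium depends on the agents' beliefs about all of it, which makes testable implications hard to derive. They therefore replaced equilibrium with a behavioral rule, assumed that everyone observes all agents within two payoff links, and proved local identification with exogenous graphs. This leaves open what can be learned about payoffs in equilibrium when the econometrician does not know who observes whom.

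The main contribution of this paper is to answer that question for the linear-in-means game. We require only that an agent know her own type, her payoff neighbors, and whom she observes. Both graphs may be random and depend on the payoff unobservables, and agents may receive arbitrary signals about the graphs and the unobservables. We maintain a common prior and common payoff coefficients. We also assume that a covariate is seen exactly or not at all, and that the covariates are exogenous, have linear conditional expectations, and have a support with nonempty interior. There are three results.

First, informative partial identification never occurs. The identified set for the strategic parameter $\beta$ is a point or all of $(-1,1)$. Hence $\beta$ is point identified whenever the data cannot be explained with $\beta=0$.

Second, ignorance of the information structure generically costs nothing for identification. Let $A$ be the normalized adjacency matrix, and let $\rho$ and $\delta$ be the own and contextual effects. Under complete information, Bramoullé, Djebbari and Fortin (2009) obtain identification when $\beta\rho+\delta\neq0$ and $I,A,A^2$ are linearly independent. We replace multiplication by $A$ with an operator that takes each agent's expectation of her neighbors' average. The resulting condition is necessary even when all information sets are known. It is sufficient when none is known, for every $\beta>0$ if the covariates are mutually independent, and for all but countably many $\beta$ in general. As a consequence, unobserved variation in information sharing can resolve the reflection problem of Manski (1993).

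Third, the argument leads to a simple procedure for a single large network. It covers independent covariates with known distributions, payoff graphs of bounded degree, and locally generated signals. It is linear GMM with four instruments, and it never solves for the equilibrium.

The idea is easiest to see with independent covariates and $\delta=0$. Let $W_{ij}$ be the random coefficient of agent $i$'s action $Y_i$ on the covariate $X_j$, $j\ne i$, and let a bar denote an average over $i$'s payoff neighbors. Either $i$ does not observe $j$ and $W_{ij}=0$, or she does and $W_{ij}$ is $\beta$ times her forecast of $\overline W_{ij}$. Therefore
$$\mathbf E[W_{ij}^2]=\beta\,\mathbf E[W_{ij}\overline W_{ij}].$$
The two expectations are the coefficients on $X_j^2$ in the regressions of $Y_i^2$ and $Y_i\overline Y_i$ on the covariates. The general case requires more, because the data need not determine the joint distribution of two agents' coefficients. We show that they determine the forecasts up to a divergence-free vector field, and that this ambiguity is orthogonal to the restrictions imposed by best responses.

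The econometric literature on linear network games mostly takes the information structure as known. In Blume, Brock, Durlauf and Jayaraman (2015) the covariates are public. Yang and Lee (2017) allow private covariates under a specified information structure, and Eraslan and Tang (2017) allow private information about links. Lewbel, Qu and Tang (2025) meet a related confounding between peer effects and link misclassification rates, and resolve it with noisy measurements of the links. We have no measurement of the information graph.

At the other extreme, Bergemann and Morris (2013) and Magnolfi and Roncoroni (2023) allow arbitrary signals and obtain set identification, while Miyashita (2024) studies identification of the signals themselves. Our class of information structures lies between these extremes. The aim is close in spirit to that of Abaluck and Compiani (2020), who recover a single consumer's preferences without knowing which attributes she has searched.

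Several ingredients are borrowed. The equilibrium expansion is a version of the higher-order average expectations of Morris and Shin (2002) and Golub and Morris (2020). Recovering the law of one equation's random coefficients is classical (Beran and Millar, 1994), and Masten (2018) studies the difficulty with joint laws in simultaneous systems. Identification from higher moments appears in Graham (2008) and Lewbel (2012). Our confidence sets follow Anderson and Rubin (1949), with a variance estimator in the style of Kojevnikov, Marmer and Song (2021). Canen and Chadha (2026) use such a combination with peers-of-peers instruments. Our assumptions do not nest those of CSS, who need neither a common prior, nor linear conditional expectations, nor data on neighbors' actions.

Section 2 presents the game and its equilibrium. Section 3 contains the identification theorems and two examples that mark their limits. Section 4 develops inference, and Section 5 concludes. The proofs are in the Supplemental Note that follows the references.

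## 2. Strategic Interactions with an Unknown Information Graph

### 2.1. A Model of Information Sharing

Let $N=\{1,\dots,n\}$ be the set of players. Player $i$ has a scalar covariate $X_i$, and $X=(X_1,\dots,X_n)'$. All other uncertainty is collected in a state $\omega$, which determines:

- an undirected payoff graph $G_P$ without loops, with neighborhoods $N_P(i)$ and degrees $n_P(i)$;
- a directed information graph $G_I$, where $N_I(i)$ is the set of other players whose covariates $i$ observes, and $\overline N_I(i)=N_I(i)\cup\{i\}$;
- square-integrable unobservables $\varepsilon_1,\dots,\varepsilon_n$.

Put $A_{ij}=1/n_P(i)$ for $j\in N_P(i)$ and $A_{ij}=0$ otherwise. For numbers or vectors $y_k$, write $\overline y_i=\sum_kA_{ik}y_k$. For a matrix $M$, let $M_i$ be its $i$-th row, written as a column. Thus $I_i$ is the $i$-th unit vector.

Player $i$'s knowledge of the state is a $\sigma$-field $\mathcal H_i\subset\sigma(\omega)$ for which $N_P(i)$, $N_I(i)$ and $\varepsilon_i$ are measurable. Her information set is
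$$\mathcal I_i=\mathcal H_i\vee\sigma\big(X_j1\{j\in\overline N_I(i)\}:j\in N\big).$$
She chooses $y_i\in\mathbf R$ and receives
$$u_i=y_i\big(\rho X_i+\delta\overline X_i+\varepsilon_i+\beta\overline y_i\big)-\tfrac12y_i^2 .$$
The parameter is $\theta=(\beta,\rho,\delta)\in(-1,1)\times\mathbf R^2$, with true value $\theta_0$. Beliefs are derived from the true distribution of $(\omega,X)$.

We call the law of $\omega$, together with $G_P$, $G_I$, $\varepsilon$ and $(\mathcal H_i)_{i\in N}$, an *environment*. The environment is otherwise unrestricted. In particular, it may contain correlated effects, links formed on unobservables, information sharing on unobservables, and noisy signals about whom others observe.

**Assumption 2.1.** (i) $X$ is independent of $\omega$, and has mean zero and a positive definite covariance matrix $\Sigma$.

(ii) For each $S\subset N$, $\mathbf E[X|X_S]$ is linear in $X_S=(X_j)_{j\in S}$.

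The zero mean is a normalization, since means can be absorbed into $\varepsilon$. Independence holds, for example, when a treatment is randomized after both graphs have formed. It excludes disclosure that depends on the value of the covariate. Condition (ii) holds for mutually independent covariates and for Gaussian covariates with any $\Sigma$. The whole analysis may be read conditionally on controls observed by the players and the econometrician.

Write $\langle a,b\rangle=a'\Sigma b$ and $|a|_\Sigma=\langle a,a\rangle^{1/2}$. Let $\mathbf R^S$ be the space of vectors that vanish outside $S$, and let $P_S$ be the orthogonal projection onto it in this inner product. Condition (ii) says that $\mathbf E[a'X|X_S]=(P_Sa)'X$. With independent covariates, $P_S$ sets the coordinates outside $S$ to zero.

### 2.2. Equilibrium Strategies

An equilibrium is a square-integrable profile $Y$ such that
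$$Y_i=\mathbf E\big[\rho X_i+\delta\overline X_i+\varepsilon_i+\beta\overline Y_i\,\big|\,\mathcal I_i\big],\qquad i\in N.\tag{2.1}$$
For a bounded random $n\times n$ matrix $M=M(\omega)$, define the random matrix $\mathcal AM$ by
$$(\mathcal AM)_i=P_{\overline N_I(i)}\,\mathbf E\big[\overline M_i\,\big|\,\mathcal H_i\big].$$
If each player $k$ plays $M_k'X$, then player $i$ expects her neighbors to play $(\mathcal AM)_i'X$ on average. When everyone observes $G_P$ and $X$, we have $\mathcal A^tI=A^t$.

**Lemma 2.1.** *Suppose that Assumption 2.1 holds. Then the equilibrium exists, is almost surely unique, and has the form $Y=U+WX$. Here $(U_i,W_i)$ is $\mathcal H_i$-measurable, and $U$ and $W$ are the unique square-integrable and bounded solutions, respectively, of*
$$U_i=\varepsilon_i+\beta\mathbf E[\overline U_i|\mathcal H_i],\qquad W=\rho I+\delta\mathcal AI+\beta\mathcal AW.\tag{2.2}$$
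*Explicitly,*
$$W=\rho I+(\beta\rho+\delta)Q(\beta),\qquad Q(\beta)=\sum_{t\ge1}\beta^{t-1}\mathcal A^tI.\tag{2.3}$$

The weights $W$ depend on beliefs of every order about both graphs. They are unobserved random coefficients and may be correlated with $U$.

## 3. Identification

### 3.1. All-or-Nothing Identification

In this section $n$ is fixed, and the econometrician knows only the joint distribution of $(G_P,X,Y)$. The identified set $\Theta_I$ consists of all $\theta$ that generate this distribution in *some* environment independent of $X$. Let $\mathcal B$ be its projection on the coordinate $\beta$.

**Assumption 3.1.** The support of $X$ has nonempty interior.

Let $T_i=\{i\}\cup\{j:W_{ij}\ne0\}$ consist of player $i$ and the players to whom she responds. Since $W_i\in\mathbf R^{\overline N_I(i)}$, we have $T_i\subset\overline N_I(i)$.

**Definition 3.1.** The weights $W$ are *nonstrategic* if there are constants $r,d$ such that, almost surely,
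$$W_i=P_{T_i}(rI_i+dA_i)\quad\text{for all }i\in N.\tag{3.1}$$

With independent covariates, this means that $W_{ii}=r$ and $W_{ij}\in\{0,dA_{ij}\}$ for $j\neq i$. Each player then behaves as if she cared only about the covariates that she happens to see.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold. Then either $\mathcal B=\{\beta_0\}$ or $\mathcal B=(-1,1)$. If $\beta_0\ne0$, the second case occurs if and only if the equilibrium weights are nonstrategic.*

Thus rejecting any single value of $\beta$ in the population is enough to determine $\beta_0$.

### 3.2. The Rank Condition

We next express identification in terms of primitives.

**Condition R:** $\beta_0\rho_0+\delta_0\ne0$, and $I,\mathcal AI,\mathcal A^2I$ are linearly independent. That is, no nontrivial combination of them with constant coefficients vanishes almost surely.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold.*

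*(i) If Condition R fails, then for each $\beta\in(-1,1)$ there are $\rho$, $\delta$ and $\varepsilon$ that generate the same actions almost surely, with both graphs and all information sets unchanged.*

*(ii) If Condition R holds, then $\Theta_I=\{\theta_0\}$ in each of the following cases:*

*(a) the covariates are mutually independent and $\beta_0>0$;*

*(b) $\beta_0$ lies outside a countable set, which contains zero and depends only on $\mathcal A$.*

Condition R concerns only the true structure. The competing structures in the definition of $\Theta_I$ need satisfy neither it nor (a) or (b). Although the equilibrium depends on beliefs of all orders, the condition involves only the first two.

Manski's model has complete groups of equal size. Under complete information, $A^2$ is then a combination of $I$ and $A$, and Condition R fails. Unequal information sharing changes this.

**Corollary 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold with mutually independent covariates, $\beta_0>0$ and $\beta_0\rho_0+\delta_0\ne0$. Let $G_P$ be a fixed disjoint union of complete graphs of the same size, and let $G_I$ be undirected. Then $\Theta_I=\{\theta_0\}$, unless the numbers $|N_P(i)\cap N_I(i)|$, $i\in N$, all equal one constant almost surely.*

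A player with a strategic motive responds more strongly to information that she knows to be widely shared, as in Morris and Shin (2002). A contextual effect does not produce this pattern. The corollary says that the pattern can be detected without observing how widely anything is shared.

### 3.3. The Role of the Assumptions

Both examples start from the same game. The payoff graph is a cycle on four players, $\rho_0=1$, $\delta_0=0$ and $0<\beta_0<1/2$. The covariates are independent and observed by everyone. The $\varepsilon_i$ are independent, centered and private. Condition R holds, and $Y=WX+\varepsilon$ with $W=(I-\beta_0A)^{-1}$. Note that $\overline W_{ij}=W_{ij}/\beta_0$ for $j\ne i$, and that $W_{ii}$ and $\overline W_{ii}$ do not depend on $i$.

**Example 3.1 (Conditional means and binary covariates).** Consider a second environment with $\varepsilon=0$, in which $i$ observes $j$ when $O_{ij}=1$. The $O_{ij}$ are independent Bernoulli$(1/2)$ variables, and only $i$ knows $O_{ij}$. Take $\beta=2\beta_0$, $\delta=0$ and $\rho=W_{ii}-\beta\overline W_{ii}$. By (2.2), the equilibrium weights are $W_{ii}$ on the diagonal and $2O_{ij}W_{ij}$ elsewhere. Both games have $\mathbf E[Y|X]=WX$, so no method based on conditional means, including peers-of-peers instruments, can tell them apart.

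Now let the $X_j$ be fair random signs. Then the $\xi_{ij}=(2O_{ij}-1)X_j$ are independent fair signs, independent of $X$. If $\varepsilon_i=\sum_{j\ne i}W_{ij}\xi_{ij}$ in the first game, the two distributions of $(X,Y)$ coincide. Hence Assumption 3.1 cannot simply be dropped from Theorem 3.2.

**Example 3.2 (Noisy signals about covariates).** Let $X\sim N(0,I)$ and $\varepsilon_i\sim N(0,\sigma^2)$. Put $V_i=\sum_{j\ne i}W_{ij}X_j$ and $v=\operatorname{Var}(V_i)$. Suppose instead that $\varepsilon_i$ does not enter payoffs, and that $i$ sees only $X_i$ and $V_i+\varepsilon_i$. Her forecast of $\overline Y_i$ is
$$\overline W_{ii}X_i+\frac{v}{\beta_0(v+\sigma^2)}(V_i+\varepsilon_i).$$
For small $\sigma^2$, the same actions are therefore an equilibrium with $\beta=\beta_0(1+\sigma^2/v)$, $\delta=0$ and $\rho=W_{ii}-\beta\overline W_{ii}$. So Theorem 3.2 does not extend to arbitrary signals about the covariates.

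## 4. Econometric Inference

### 4.1. General Overview

**4.1.1. Partial Observation of One Network.** We now consider a sequence of games, each played once. Let $\operatorname{dist}$ denote distance in $G_P$, and let $N_{P,2}(i)$ be the set of players at distance one or two from $i$. The following assumption replaces Assumptions 2.1 and 3.1, and implies the former.

**Assumption 4.1.** There are a constant $C_0\ge2$ and a compact set $\Theta\subset(-1,1)\times\mathbf R^2$ such that the following hold in every game.

(i) $\theta_0\in\Theta$, and $G_P$ is nonrandom with degrees at most $C_0$.

(ii) The state is $\omega=(e_j,\zeta_j)_{j\in N}$, where all the $X_j,e_j,\zeta_j$ are mutually independent and $\mathbf EX_j=\mathbf Ee_j=0$. Player $i$ receives a signal $s_i$, which is a function of $(\zeta_j:\operatorname{dist}(i,j)\le C_0)$ and determines $N_I(i)$ and a variable $\eta_i$. We have $\varepsilon_i=e_i+\eta_i$, and $\mathcal H_i$ is generated by $s_i$ and $(e_j1\{j\in\overline N_I(i)\})_{j\in N}$.

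(iii) The moments of order 32 of $X_j,e_j,\eta_j$ are at most $C_0$. The matrix $(\mathbf EX_j^{s+t})_{0\le s,t\le4}$ is known, and its smallest eigenvalue is at least $1/C_0$.

As in CSS, the unobservable $e_j$ is shared along the information graph. That graph may be dense and may join distant players. For instance, any fixed graph known to the players but not to the econometrician is allowed. Condition (iii) permits discrete covariates with five support points.

The sample is a nonrandom set $N^*\subset N$ of size $n^*$. By conditioning, this covers any sampling process independent of $(X,\omega)$. For $i\in N^*$ the econometrician observes $Y_i$, $\overline Y_i$, $X_i$, $N_P(i)$ and $(X_j)_{j\in J_i}$, where $J_i$ is nonrandom and $N_P(i)\subset J_i\subset N_{P,2}(i)$. Below, $C$ denotes constants that depend only on the constants in the assumptions and on $\Theta$.

**4.1.2. Moment Conditions.** For $1\le q\le4$, let $h_{j,q}$ be the polynomial of degree $q$ in $X_j$ such that $\mathbf E[h_{j,q}X_j^s]=1\{s=q\}$ for $s=0,\dots,q$. Define
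$$v_i(\theta)=Y_i-\rho X_i-\delta\overline X_i-\beta\overline Y_i,$$
$$\varphi_i=\Big(h_{i,1},\ \ Y_ih_{i,2},\ \ Y_i^2\sum_{j\in J_i}A_{ij}h_{j,3},\ \ Y_i^3\sum_{j\in J_i}h_{j,4}\Big)'.$$
Put $g_i(\theta)=\varphi_iv_i(\theta)$, $\hat m(\theta)=\frac1{n^*}\sum_{i\in N^*}g_i(\theta)$ and $m(\theta)=\mathbf E\hat m(\theta)$. We measure the strength of identification by the distance of the sampled weights from nonstrategic ones:
$$\kappa=\min_{r,d}\frac1{n^*}\sum_{i\in N^*}\mathbf E\Big[(W_{ii}-r)^2+\sum_{j\in J_i}W_{ij}^2(W_{ij}-dA_{ij})^2\Big].\tag{4.1}$$

**Lemma 4.1.** *Suppose that Assumption 4.1 holds.*

*(i) $\mathbf Eg_i(\theta_0)=0$ for each $i\in N^*$.*

*(ii) $\kappa|\beta-\beta_0|\le C|m(\theta)|$ for every $\theta$.*

*(iii) If $\beta_0>0$, $N^*=N$ and $J_i=N_{P,2}(i)$ for all $i$, then $\kappa>0$ if and only if Condition R holds.*

The instruments contain the dependent variable, but they are valid because $h_{j,q}$ extracts only the leading coefficient of a polynomial in $X_j$. In the setting of (iii), they identify $\beta_0$ whenever Condition R holds.

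**4.1.3. Estimation and Confidence Sets.** Let $\hat\theta=(\hat\beta,\hat\rho,\hat\delta)$ be a measurable minimizer of $|\hat m(\theta)|$ over $\Theta$. For a nonrandom symmetric set $\mathcal P\subset N^*\times N^*$, define
$$\hat\Lambda(\theta)=\frac1{n^*}\sum_{(i,l)\in\mathcal P}g_i(\theta)g_l(\theta)'.$$
Let $\hat\Lambda_+(\theta)$ be this matrix with all eigenvalues below $1/n^*$ raised to $1/n^*$. Define
$$\mathrm{AR}(\theta)=n^*\hat m(\theta)'\hat\Lambda_+(\theta)^{-1}\hat m(\theta),\qquad \mathcal C_{1-\alpha}=\{\theta\in\Theta:\mathrm{AR}(\theta)\le c_{1-\alpha}\},$$
where $c_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\chi^2_4$.

### 4.2. Asymptotic Theory

**Assumption 4.2.** (i) As $n^*\to\infty$, the set $\mathcal P$ contains all sampled pairs within distance $b_n$, for some $b_n\to\infty$, and $M_n=\max_i|\{l:(i,l)\in\mathcal P\}|=o(\sqrt{n^*})$.

(ii) The smallest eigenvalue of $\Lambda=\operatorname{Var}(\sqrt{n^*}\hat m(\theta_0))$ is bounded away from zero.

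Condition (i) requires the econometrician to know a modest superset of the nearby sampled pairs. If distances are observed, a small multiple of $\log n^*$ serves as $b_n$. If the minimum distance between sampled players diverges, one can take $\mathcal P$ to be the diagonal.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds. Then*
$$\kappa\,\mathbf E|\hat\beta-\beta_0|\le C/\sqrt{n^*}.$$
*If Assumption 4.2 also holds, then as $n^*\to\infty$,*
$$\mathrm{AR}(\theta_0)\to_d\chi^2_4\qquad\text{and}\qquad\kappa\sup_{\theta\in\mathcal C_{1-\alpha}}|\beta-\beta_0|=O_P\big(\sqrt{M_n/n^*}\big),$$
*where the supremum of an empty set is zero.*

The estimator $\hat\beta$ is thus root-$n^*$ consistent when $\kappa$ is bounded away from zero. Coverage does not require identification, which matters because $\kappa=0$ at $\beta_0=0$. The theorem does not require $|\beta_0|$ to be small relative to the degrees, and it places no restriction on the sampled fraction $n^*/n$.

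## 5. Conclusion

This paper has shown that equilibrium analysis of linear interactions does not require knowledge of the information graph. Under Assumptions 2.1 and 3.1, the strategic parameter is either point identified or unrestricted. Apart from countably many parameter values, the dividing line is the one that would apply if all information sets were known.

The analysis attributes all heterogeneity in responses to the graphs and to beliefs, and it takes information sharing to be independent of the covariates. We have not treated heterogeneous payoff coefficients, disclosure that depends on the covariate disclosed, or covariates with nonlinear conditional expectations.

---

# Supplemental Note

Appendix A derives the equilibrium. Appendix B proves the identification results, and Appendix C proves the results on inference.

## Appendix A. Equilibrium Strategies

**Proof of Lemma 2.1:** Equip square-integrable profiles with the squared norm $\sum_i\mathbf E[\max\{n_P(i),1\}Y_i^2]$. Since $n_P(i)$ is $\mathcal I_i$-measurable and $G_P$ is undirected, Jensen's inequality gives
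$$\sum_i\mathbf E\big[n_P(i)\,\mathbf E[\overline Y_i|\mathcal I_i]^2\big]\le\sum_i\mathbf E\sum_{k\in N_P(i)}Y_k^2=\sum_k\mathbf E[n_P(k)Y_k^2].$$
Also, $\mathbf E[\overline Y_i|\mathcal I_i]=0$ when $n_P(i)=0$. Hence the right side of (2.1) is a contraction with modulus at most $|\beta|$, and (2.1) has a unique solution. The same argument applies to the equation for $U$.

The operator $\mathcal A$ does not increase the norm $\max_i\operatorname{ess\,sup}|M_i|_\Sigma$, because averaging, conditional expectation and orthogonal projection do not. So the equation for $W$ has the unique bounded solution $\sum_{t\ge0}\beta^t\mathcal A^t(\rho I+\delta\mathcal AI)$, which is (2.3).

On the event $\{\overline N_I(i)=S\}\in\mathcal H_i$, conditioning on $\mathcal I_i$ is the same as conditioning on $\mathcal H_i\vee\sigma(X_S)$. By Assumption 2.1, for an integrable scalar $b(\omega)$ and a bounded vector $a(\omega)$,
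$$\mathbf E[b+a'X|\mathcal I_i]=\mathbf E[b|\mathcal H_i]+\big(P_{\overline N_I(i)}\mathbf E[a|\mathcal H_i]\big)'X.\tag{A.1}$$
Together with (2.2), this shows that $U+WX$ solves (2.1). $\blacksquare$

## Appendix B. Identification

### B.1. Preliminary Results

Write $\iota=\sqrt{-1}$. The hypothesis of the first lemma says that the vector measure $F\,d\mu$ has zero divergence. Part (i) is an instance of the known tangency of such measures (see Smirnov, 1994, for their structure). We give a direct proof.

**Lemma B.1.** *Let $\mu$ be a probability measure on points $z=(u,w)\in\mathbf R\times\mathbf R^n$, under which $w$ is bounded. Let $F=(F^u,F^w)$ be a $\mu$-integrable map into $\mathbf R\times\mathbf R^n$ such that*
$$\int\xi'F(z)\,e^{\iota\xi'z}\,d\mu(z)=0\quad\text{for all }\xi\in\mathbf R^{1+n}.\tag{B.1}$$

*(i) For each $j$ and $c\in\mathbf R$, $F^w_j=0$ $\mu$-a.e. on $\{w_j=c\}$.*

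*(ii) $\int F^wd\mu=0$ and $\int\langle F^w,w\rangle d\mu=0$.*

**Proof:** (i) In (B.1), add $s>0$ to the coordinate of $\xi$ that multiplies $w_j$, and multiply the equation by $e^{-\iota sc}/s$. This gives
$$\Big|\int F^w_j\,e^{\iota\xi'z}e^{\iota s(w_j-c)}d\mu\Big|\le\frac{|\xi|}{s}\int|F|\,d\mu .$$
Average over $s\in[L,2L]$ and let $L\to\infty$. The average of $e^{\iota s(w_j-c)}$ converges boundedly to $1\{w_j=c\}$. So the finite signed measure $F_j^w1\{w_j=c\}\,d\mu$ has zero Fourier transform, and it vanishes.

(ii) Taking $\xi=(0,tb)$ shows that $\int(b'F^w)e^{\iota tb'w}d\mu=0$ for $t\ne0$, and hence for all $t$. The value and the derivative at $t=0$ give $\int b'F^wd\mu=0$ and $\int(b'F^w)(b'w)\,d\mu=0$. Sum the last identity over the columns $b$ of $\Sigma^{1/2}$. $\blacksquare$

**Lemma B.2.** *Suppose that Assumptions 2.1 and 3.1 hold, and that $\theta$ and $\tilde\theta$, each in its own environment, generate the same distribution of $(G_P,X,Y)$. Let $U$, $W$ and $T_i$ belong to the first structure.*

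*(i) If $\beta\ne\tilde\beta$, then $W$ is nonstrategic. Moreover, every $\theta^\dagger$ on the line through $\theta$ and $\tilde\theta$ satisfies, almost surely and for all $i$,*
$$W_i=P_{T_i}\Big(\rho^\dagger I_i+\delta^\dagger A_i+\beta^\dagger\,\mathbf E\big[\overline W_i\,\big|\,N_P(i),U_i,W_i\big]\Big).\tag{B.2}$$

*(ii) If $\beta=\tilde\beta$, then $P_{T_i}\big((\rho-\tilde\rho)I_i+(\delta-\tilde\delta)A_i\big)=0$ almost surely, for all $i$.*

**Proof:** Fix $i$, and in both structures condition on a value of $N_P(i)$ that has positive probability. Then $A_i$ is constant, while $X$ keeps its distribution and remains independent of the state. Put
$$Z=(U_i,W_i),\qquad\overline Z=(\overline U_i,\overline W_i),\qquad D=\rho I_i+\delta A_i.$$
Tildes denote the corresponding objects in the second structure.

*Step 1: What the data determine.* For fixed $t\in\mathbf R$, the functions
$$x\mapsto\mathbf E\big[e^{\iota t(U_i+W_i'x)}\big],\qquad x\mapsto\mathbf E\big[(\overline U_i+\overline W_i'x)\,e^{\iota t(U_i+W_i'x)}\big]$$
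are versions of $\mathbf E[e^{\iota tY_i}|X=x]$ and $\mathbf E[\overline Y_ie^{\iota tY_i}|X=x]$. They are entire, because $W$ is bounded and $U$ is integrable. They agree across the two structures on the support of $X$ by continuity, and hence everywhere by Assumption 3.1.

The points $\xi=t(1,x)$ are dense in $\mathbf R^{1+n}$. By continuity, $\mathbf E[e^{\iota\xi'Z}]$ and $\mathbf E[\xi'\overline Ze^{\iota\xi'Z}]$ agree across the structures for every $\xi$. Thus $Z$ and $\tilde Z$ have a common law $\mu$. If $f(z)=\mathbf E[\overline Z|Z=z]$ and $\tilde f$ is its counterpart, then $F=f-\tilde f$ satisfies (B.1).

Let $T=T(z)=\{i\}\cup\{j:w_j\ne0\}$. Lemma B.1(i) with $c=0$ gives
$$P_TF^w=F^w\quad\mu\text{-a.e.}\tag{B.3}$$

*Step 2: Best responses.* By (2.2), $W_i=P_{\overline N_I(i)}(D+\beta\mathbf E[\overline W_i|\mathcal H_i])$. We have $P_{T_i}W_i=W_i$, and $P_{T_i}P_{\overline N_I(i)}=P_{T_i}$ because $T_i\subset\overline N_I(i)$. Apply $P_{T_i}$, and then condition on $Z$, which is $\mathcal H_i$-measurable and determines $T_i$. Doing the same in the second structure, we obtain
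$$w=P_T(D+\beta f^w),\qquad w=P_T(\tilde D+\tilde\beta\tilde f^w)\quad\mu\text{-a.e.}\tag{B.4}$$
The unknown information graphs have disappeared, and the same projection occurs in both equations.

*Step 3: Proof of (i).* Define
$$r=\frac{\tilde\beta\rho-\beta\tilde\rho}{\tilde\beta-\beta},\qquad d=\frac{\tilde\beta\delta-\beta\tilde\delta}{\tilde\beta-\beta},\qquad D^*=rI_i+dA_i.$$
Multiply the first equation in (B.4) by $\tilde\beta$ and the second by $\beta$, and subtract. By (B.3) and $P_Tw=w$,
$$(\tilde\beta-\beta)\,P_T(w-D^*)=\beta\tilde\beta F^w .$$
Take the inner product with $w-D^*$ and integrate. Lemma B.1(ii) yields
$$(\tilde\beta-\beta)\int|P_T(w-D^*)|_\Sigma^2\,d\mu=\beta\tilde\beta\int\langle F^w,w-D^*\rangle\,d\mu=0.$$
Hence $w=P_TD^*$ $\mu$-a.e. The constants $r,d$ depend neither on $i$ nor on the value of $N_P(i)$, so $W$ is nonstrategic.

In particular, $w$ takes finitely many values. Applying Lemma B.1(i) to each value of each coordinate gives $F^w=0$. Both equations in (B.4) therefore hold with the same function $f^w$. They are affine in the parameter, so they hold along the whole line through $\theta$ and $\tilde\theta$. This is (B.2).

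*Step 4: Proof of (ii).* If $\beta=\tilde\beta$, then (B.3) and (B.4) give $P_T(D-\tilde D)=-\beta F^w$. By Lemma B.1(ii),
$$\int|P_T(D-\tilde D)|_\Sigma^2\,d\mu=-\beta\int\langle F^w,D-\tilde D\rangle\,d\mu=0.\qquad\blacksquare$$

### B.2. Proofs of Theorems 3.1–3.2 and Corollary 3.1

**Proof of Theorem 3.1:** Let $U,W$ belong to the true structure. We first show that any $\theta^\dagger$ with $|\beta^\dagger|<1$ that satisfies (B.2) belongs to $\Theta_I$. Keep the state and $G_P$, and set
$$\mathcal H_i^\dagger=\sigma(N_P(i),U_i,W_i),\qquad\overline N_I^\dagger(i)=T_i,\qquad\varepsilon_i^\dagger=U_i-\beta^\dagger\mathbf E[\overline U_i|\mathcal H_i^\dagger].$$
This is an environment, and in it $U$ and $W$ solve (2.2) at $\theta^\dagger$. By Lemma 2.1 its equilibrium is $Y$.

If $\mathcal B\ne\{\beta_0\}$, Lemma B.2(i) shows that $W$ is nonstrategic and that (B.2) holds along a line on which $\beta^\dagger$ takes every real value. Hence $\mathcal B=(-1,1)$.

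Conversely, if $W$ is nonstrategic, then (B.2) holds at $(0,r,d)$, so $0\in\mathcal B$. When $\beta_0\ne0$, this means that $\mathcal B\neq\{\beta_0\}$. $\blacksquare$

**Proof of Theorem 3.2:** (i) Let $\mathcal V$ be the span of $I$ and $\mathcal AI$. We claim that $W$ and $\mathcal AW$ lie in $\mathcal V$.

If $\beta_0\rho_0+\delta_0=0$, then $W=\rho_0I$ by (2.3), and the claim follows. Suppose instead that $I,\mathcal AI,\mathcal A^2I$ satisfy a nontrivial linear relation. If the coefficient on $\mathcal A^2I$ is nonzero, then $\mathcal A^2I\in\mathcal V$. Otherwise $\mathcal AI$ is a multiple of $I$. In both cases the finite-dimensional space $\mathcal V$ is invariant under $\mathcal A$, and the claim follows from (2.3).

For any $\beta$, we can therefore write $W-\beta\mathcal AW=\rho I+\delta\mathcal AI$. Set $\varepsilon_i=U_i-\beta\mathbf E[\overline U_i|\mathcal H_i]$. Then (2.2) holds with the original graphs and information sets.

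(ii) Call $\beta\in(-1,1)$ *regular* if $\beta\ne0$ and, for all $i\ne j$, the event
$$E_{ij}(\beta)=\{Q(\beta)_{ij}=0,\ (\mathcal AI)_{ij}\ne0\}$$
has probability zero.

With independent covariates, every $\mathcal A^tI$ has nonnegative entries. For $\beta>0$ we then have $Q(\beta)_{ij}\ge(\mathcal AI)_{ij}\geq 0$, so $\beta$ is regular.

In general, only countably many values are irregular. Otherwise there would be a pair $(i,j)$, a number $c>0$, and distinct $\beta_1,\beta_2,\dots$ in a compact subinterval of $(-1,1)$ such that every $E_{ij}(\beta_k)$ has probability at least $c$. With probability at least $c$, infinitely many of these events would occur. This is impossible, because almost surely on $\{(\mathcal AI)_{ij}\neq0\}$ the function $\beta\mapsto Q(\beta)_{ij}$ is analytic on $(-1,1)$ and nonzero at the origin.

It remains to prove identification under Condition R when $\beta_0$ is regular. By (2.3), $j\notin T_i$ implies $Q(\beta_0)_{ij}=0$, and hence $(\mathcal AI)_{ij}=0$ almost surely. Therefore
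$$P_{T_i}A_i=P_{T_i}P_{\overline N_I(i)}A_i=P_{T_i}(\mathcal AI)_i=(\mathcal AI)_i.\tag{B.5}$$
If $W$ were nonstrategic, (B.5) would give $W=rI+d\mathcal AI$. Substituting this into (2.2) yields
$$(\rho_0-r)I+(\delta_0+\beta_0r-d)\,\mathcal AI+\beta_0d\,\mathcal A^2I=0.\tag{B.6}$$
Linear independence and $\beta_0\neq0$ force $d=0$, $r=\rho_0$ and $\delta_0+\beta_0\rho_0=0$, contradicting Condition R. So $\mathcal B=\{\beta_0\}$ by Theorem 3.1.

Finally, for $\tilde\theta\in\Theta_I$, Lemma B.2(ii) and (B.5) give $(\rho_0-\tilde\rho)I+(\delta_0-\tilde\delta)\mathcal AI=0$. Hence $\tilde\theta=\theta_0$. $\blacksquare$

**Proof of Corollary 3.1:** Let $K_i=|N_P(i)\cap N_I(i)|$, and suppose that these numbers do not all equal one constant almost surely. Then the common degree $k$ is positive, and the matrix $\mathcal AI$, with entries $A_{ij}1\{j\in N_I(i)\}$, is nonzero. Its diagonal vanishes. Since $G_I$ is undirected,
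$$(\mathcal A^2I)_{ii}=\mathbf E\Big[\sum_lA_{il}A_{li}1\{i\in N_I(l)\}\,\Big|\,\mathcal H_i\Big]=K_i/k^2.$$
If $aI+b\mathcal AI+c\mathcal A^2I=0$, the diagonal gives $a+cK_i/k^2=0$ for all $i$. So $c=a=0$, and then $b=0$. Thus Condition R holds and Theorem 3.2(ii)(a) applies. $\blacksquare$

## Appendix C. Estimation and Inference

### C.1. Preliminary Results

Assumption 4.1 is maintained throughout, and $\|\cdot\|_q$ denotes the $L^q$ norm. Fix $\lambda\in[1/2,1)$ with $|\beta|\le\lambda$ on $\Theta$, and let $\Gamma=\sum_{t\ge0}\lambda^tA^t$.

Positive entries of $A$ are at least $1/C_0$, and $\Gamma\ge\lambda A\Gamma$ entrywise. Hence
$$1\{\operatorname{dist}(i,k)\le C_0\}\le C\Gamma_{ik},\qquad\Gamma_{lk}\le C\Gamma_{ik}\ \text{ for }l\in N_P(i).\tag{C.1}$$
The rows of $A^t$ sum to at most one, and $n_P(i)(A^t)_{ik}=n_P(k)(A^t)_{ki}$. So for all $s\ge0$,
$$\sum_{k:\operatorname{dist}(i,k)\ge s}(\Gamma_{ik}+\Gamma_{ki})\le C\lambda^s.\tag{C.2}$$

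Let $\Xi_k=(X_k,e_k,\zeta_k)$. For a function $f$ of $(\Xi_k)_{k\in N}$, let $\Delta_kf$ be $f$ minus its value after $\Xi_k$ is replaced by an independent copy. The $k$-th martingale difference of $f$ is $\mathbf E[\Delta_kf|\Xi_1,\dots,\Xi_k]$. This gives the Efron–Stein type bound
$$|\operatorname{Cov}(f_1,f_2)|\le\sum_k\|\Delta_kf_1\|_2\,\|\Delta_kf_2\|_2.\tag{C.3}$$

**Lemma C.1.** *We have $|W_{ij}|\le C\Gamma_{ij}$. If $f_i$ is a coordinate of $\varphi_iY_i$, $\varphi_iX_i$, $\varphi_i\overline X_i$ or $\varphi_i\overline Y_i$, then $\|f_i\|_4\le C$ and $\|\Delta_kf_i\|_4\le C\Gamma_{ik}$.*

**Proof:** Since $e$ is independent of $\zeta$, conditioning a function of $\zeta$ on $\mathcal H_i$ is the same as conditioning it on $s_i$. By induction, row $i$ of $\mathcal A^tI$ is a function of $s_i$, and $0\le\mathcal A^tI\le A^t$ entrywise. Put $W^\circ=\sum_{t\ge0}\beta_0^t\mathcal A^tI$. Then $W_i$ and $W_i^\circ$ are functions of $s_i$, and $|W_{ij}|+|W^\circ_{ij}|\le C\Gamma_{ij}$.

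The system $U_i^\circ=\eta_i+\beta_0\mathbf E[\overline U^\circ_i|s_i]$ is a contraction in the norm $\max_i\|\cdot\|_{32}$, so it has a solution with $\|U_i^\circ\|_{32}\le C$. The argument for (A.1), with $e$ in place of $X$, shows that $U^\circ+W^\circ e$ solves the first equation in (2.2). Thus
$$Y_i=U_i^\circ+\sum_j\big(W_{ij}X_j+W_{ij}^\circ e_j\big),$$
and $\|Y_i\|_{32}\le C$ by (C.2).

If $\operatorname{dist}(i,k)>C_0$, replacing $\Xi_k$ leaves $s_i$ unchanged and alters only the $k$-th summand. So $\|\Delta_kY_i\|_{32}\le C\Gamma_{ik}$. For the remaining $k$, the same bound follows from $\|\Delta_kY_i\|_{32}\le2\|Y_i\|_{32}$ and (C.1). By (C.1), both bounds also hold with $Y_i$ replaced by $\overline Y_i$, or by $X_j$ with $\operatorname{dist}(i,j)\le2$.

Each $f_i$ is a polynomial of degree at most eight in boundedly many of these variables. Its coefficients are bounded by Assumption 4.1(iii). Telescoping the products and applying Hölder's inequality completes the proof. $\blacksquare$

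**Proof of Lemma 4.1:** (i) Let $R(\theta)=W-\rho I-\delta A-\beta AW$, and let $0\le q\le3$. Given $\omega$ and the other covariates, $Y_i^qv_i(\theta)$ is a polynomial in $X_j$ of degree at most $q+1$. Its coefficient on $X_j^{q+1}$ is $W_{ij}^qR_{ij}(\theta)$. Therefore
$$\mathbf E\big[h_{j,q+1}Y_i^qv_i(\theta)\big]=\mathbf E\big[W_{ij}^qR_{ij}(\theta)\big].\tag{C.4}$$
By (2.2), $\mathbf E[R_{ij}(\theta_0)|\mathcal H_i]=0$ on $\{j\in\overline N_I(i)\}$, and $W_{ij}=0$ off this event. Since $W_{ij}$ is $\mathcal H_i$-measurable, (C.4) vanishes at $\theta_0$ whenever $q\ge1$ or $j=i$.

(ii) Let $(r^*,d^*)$ attain the minimum in (4.1), with $d^*=0$ if the objective does not depend on $d$. Then $r^*$ is an average of values of $W_{ii}$, and $d^*$ is zero or a weighted average of values of $n_P(i)W_{ij}$. So $a=(-r^*,1,-d^*,1)'$ satisfies $|a|\le C$. By (C.4),
$$a'm(0,\rho,\delta)=\frac1{n^*}\sum_{i\in N^*}\mathbf E\Big[(W_{ii}-r^*)(W_{ii}-\rho)+\sum_{j\in J_i}W_{ij}^2(W_{ij}-d^*A_{ij})(W_{ij}-\delta A_{ij})\Big].$$
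By the normal equations of (4.1), this equals $\kappa$ for all $\rho,\delta$. Since $m$ is affine, $a'm(\theta)=\kappa-\beta c$ for some number $c$. Part (i) gives $\kappa=\beta_0c$, so $|c|\ge\kappa$. Hence
$$|a'm(\theta)|=|c|\,|\beta-\beta_0|\ge\kappa|\beta-\beta_0|.$$

(iii) If Condition R fails, the proof of Theorem 3.2(i) gives $W=rI+d\mathcal AI$, and so $\kappa=0$.

Conversely, suppose that $\kappa=0$. Then $W_{ii}=r^*$ and $W_{ij}\in\{0,d^*A_{ij}\}$ for $j\in N_{P,2}(i)$. In particular, $W_{ij}=0$ at distance two. Let $L$ be the largest essential supremum of $|W_{ij}|$ over pairs at distance greater than two. For such pairs, (2.2) gives $|W_{ij}|\le|\beta_0|L$, so $L=0$. Thus $W$ is nonstrategic. As $\beta_0>0$ is regular, (B.5) and (B.6) show that Condition R fails. The parts of Appendix B used here do not rely on Assumption 3.1. $\blacksquare$

### C.2. Proof of Theorem 4.1

*Step 1: The estimator.* For $f_i$ as in Lemma C.1, (C.2) and (C.3) give
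$$\operatorname{Var}\Big(\sum_{i\in N^*}f_i\Big)\le C\sum_k\Big(\sum_{i\in N^*}\Gamma_{ik}\Big)^2\le Cn^*.\tag{C.5}$$
Since $\hat m$ is affine and $\Theta$ is bounded, $\mathbf E\sup_\Theta|\hat m-m|\le C/\sqrt{n^*}$. Because $m(\theta_0)=0$ and $\hat\theta$ minimizes $|\hat m|$, we have $|m(\hat\theta)|\le2\sup_\Theta|\hat m-m|$. Lemma 4.1(ii) gives the first claim.

*Step 2: Asymptotic normality.* We use the following bound (Ross, 2011, Theorem 3.6). Let centered variables $\psi_i$ with finite fourth moments have a dependency graph whose closed neighborhoods have at most $D$ elements, and let $\sigma^2=\operatorname{Var}(\sum_i\psi_i)>0$. Then the Wasserstein distance between $\sum_i\psi_i/\sigma$ and $N(0,1)$ is at most a universal constant times
$$\frac{D^2}{\sigma^3}\sum_i\mathbf E|\psi_i|^3+\frac{D^{3/2}}{\sigma^2}\Big(\sum_i\mathbf E\psi_i^4\Big)^{1/2}.\tag{C.6}$$

Fix a unit vector $b\in\mathbf R^4$ and let $f_i=b'\Lambda^{-1/2}g_i(\theta_0)$. These variables are centered and obey the bounds of Lemma C.1, and $(n^*)^{-1/2}\sum_{i\in N^*}f_i$ has variance one. For an integer $s\ge1$, put
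$$\psi_i=\mathbf E[f_i\,|\,\Xi_k:\operatorname{dist}(i,k)<s].$$
Replacing the distant $\Xi_k$ one at a time and using Jensen's inequality and (C.2), we find $\|f_i-\psi_i\|_2\le C\lambda^s$. Also $\|\Delta_k\psi_i\|_2\le\|\Delta_kf_i\|_2$. Therefore
$$a_{ik}:=\|\Delta_k(f_i-\psi_i)\|_2\le C\min\{\Gamma_{ik},\lambda^s\}.$$
For each integer $t\ge1$, at most $C_0^t$ players lie at distance less than $t$ from $k$. So $\sum_{i\in N^*}a_{ik}\le C(C_0^t\lambda^s+\lambda^t)$, while $\sum_{i\in N^*}\sum_ka_{ik}\le Cn^*$. By (C.3),
$$\operatorname{Var}\Big(\frac1{\sqrt{n^*}}\sum_{i\in N^*}(f_i-\psi_i)\Big)\le C\inf_{t\ge1}\,(C_0^t\lambda^s+\lambda^t)=:\epsilon_s^2 .$$
The number $\epsilon_s$ does not depend on the game and tends to zero as $s\to\infty$.

Fix $s$ with $\epsilon_s<1/2$. The $\psi_i$ have a dependency graph with $D\le C_0^{2s}$, and $|\sigma/\sqrt{n^*}-1|\le\epsilon_s$. So (C.6) tends to zero as $n^*\to\infty$. The Wasserstein distance between $(n^*)^{-1/2}\sum_if_i$ and $N(0,1)$ thus has upper limit at most $2\epsilon_s$. Letting $s\to\infty$ and using the Cramér–Wold device, we obtain
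$$\Lambda^{-1/2}\sqrt{n^*}\,\hat m(\theta_0)\to_dN(0,I_{4\times4}).$$

*Step 3: The covariance matrix.* Write $g_i=g_i(\theta_0)$. By (C.3), each entry of $\mathbf E[g_ig_l']$ is at most $C\sum_k\Gamma_{ik}\Gamma_{lk}$ in absolute value. If $(i,l)\notin\mathcal P$, every $k$ is at distance greater than $b_n/2$ from $i$ or from $l$. Hence (C.2) gives
$$|\mathbf E\hat\Lambda(\theta_0)-\Lambda|\le C\lambda^{b_n/2}\to0.$$
By Lemma C.1 and Hölder's inequality, $\|\Delta_k(g_ig_l')\|_2\le C(\Gamma_{ik}+\Gamma_{lk})$ entrywise. Thus
$$\|\Delta_k\hat\Lambda(\theta_0)\|_2\le\frac{CM_n}{n^*}\sum_{i\in N^*}\Gamma_{ik}.$$
As in (C.5), each entry of $\hat\Lambda(\theta_0)$ has variance at most $CM_n^2/n^*\to0$. So $\hat\Lambda(\theta_0)-\Lambda\to_P0$. By Assumption 4.2(ii), the eigenvalue adjustment is inactive at $\theta_0$ with probability approaching one. Together with Step 2, this gives $\mathrm{AR}(\theta_0)\to_d\chi_4^2$.

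*Step 4: The size of the confidence set.* Since $\mathcal P$ is symmetric,
$$\sup_\Theta|\hat\Lambda(\theta)|\le\frac{M_n}{n^*}\sum_{i\in N^*}\sup_\Theta|g_i(\theta)|^2=O_P(M_n).$$
Hence $|\hat m(\theta)|^2=O_P(M_n/n^*)$ uniformly on $\mathcal C_{1-\alpha}$. By Step 1 the same holds for $|m(\theta)|^2$, and Lemma 4.1(ii) gives the last claim. $\blacksquare$
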